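# How to Prove that Minimax Regret Can Be Attained in Repeated Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discounted multi-armed bandit with payoffs in $[0,1]$. The main theorem of Schlag (2003) states that a symmetric linear rule attains minimax regret, that some symmetric Bernoulli prior is worst for a Bayesian, and that minimax regret rules and worst case priors are characterized as saddle points. We derive the whole theorem from one identity and one least squares problem. No minimax, separation or fixed point theorem is used, and no earlier result on bandits.

As an application we determine when the two round memory rule selected in that paper attains minimax regret. The cutoff for the discount factor is approximately $0.6117$, slightly below the value stated there.

JEL classification: D81, D83.

Keywords: multi-armed bandit, minimax regret, worst case prior, least squares, limited memory.

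## 1 Introduction

A decision-maker who learns from experience pays for not knowing the best action at the outset. A Bayesian minimizes the average of this loss under a prior. Someone without a prior can instead follow Wald (1950) and minimize its largest possible value. The main theorem of Schlag (2003, Proposition 1) connects the two approaches in the discounted multi-armed bandit. It shows that the second decision-maker behaves like a Bayesian who holds a worst case prior, and that the rule and the prior can both be given a special form.

Schlag's proof rests on Berry and Fristedt (1985). From them it takes the existence of an equilibrium in the game against nature, and the positivity of its value, for two actions and payoffs in $\{0,1\}$. The extension to more actions is asserted. Separate arguments then provide symmetric optimal strategies and symmetric best responses for each player, and a further argument admits payoffs in $[0,1]$. Later work on related models also starts from a general minimax theorem. Lattimore and Szepesvári (2019) apply Sion's theorem to a compact set of mixtures of deterministic rules, and Bongole et al. (2024) verify the hypotheses of a minimax theorem for Markov decision processes. These two papers equate minimax regret with worst case Bayesian regret when the horizon is finite.

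Our proof has two ingredients. The first is a filter between the decision-maker and the bandit that relabels actions and rounds payoffs at random. Regret is the same whether we count the filter as part of the rule or as part of the prior. This one identity replaces all of the arguments about symmetry and interior payoffs.

The second ingredient replaces the equilibrium theorem. Let $v$ be the highest regret that a Bernoulli prior can force on a Bayesian. Choose a rule that minimizes the integrated square of the excess of its regret over $v$. Any excess that remained could be normalized to a prior that forces more than $v$. So there is none.

The devices themselves have a history. Random rounding is taken from Schlag (2003, Section 3.2). Averaging over relabellings is the classical invariance argument (Ferguson, 1967, Chapter 4). Mixtures of deterministic rules are used as in Lattimore and Szepesvári (2019). Squared positive parts were used to solve games by Brown and von Neumann (1950) and to prove the minimax theorem by Nikaidô (1959); see Calder (2025) for a recent account in finite dimensions. We use a one-sided form of that argument, which integrates over the cube of mean payoffs only and so needs no reference measure on the set of rules. What we add is the reduction of the full theorem to this computation and the filter identity.

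Section two sets up the model. Section three contains the complete proof. Section four, which is not needed for that proof, applies the theorem to two actions.

## 2 Decision Problems, Rules and Regret

Write $\Delta Y$ for the set of probability measures on $Y$. Fix a finite set $W$ of actions with $|W|\ge2$ and a discount factor $\delta\in(0,1)$. A *decision problem* $D$ assigns to each $c\in W$ a payoff distribution $P_c(D)\in\Delta[0,1]$ with mean $\pi_c(D)$. Each choice of $c$ yields an independent draw from $P_c(D)$. The set $\mathcal D$ of decision problems carries its usual Borel structure, and a *prior* is an element of $\Delta\mathcal D$.

A problem is *Bernoulli* if its payoffs lie in $\{0,1\}$. We identify such a problem with its vector $p$ of means, so that the set of Bernoulli problems is $\mathcal D_0=[0,1]^W$. Let $D_0(D)$ be the Bernoulli problem with the same means as $D$.

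A *history* is a list $h=(a_1,x_1,\dots,a_m,x_m)$ of actions and payoffs, with $m\ge0$. A *deterministic rule* $f\in\mathcal F$ maps histories to actions. A *rule* $\phi\in\Delta\mathcal F$ is the distribution of a random deterministic rule, drawn independently of the problem and the payoffs. As usual, $f(h)$ is taken to be jointly measurable in the random draw and in $h$, so that play is well defined.

If $a_n$ is the action chosen in round $n$, then *regret* is

$$L(\phi,D)=(1-\delta)\sum_{n\ge1}\delta^{n-1}\,E\Big[\max_c\pi_c(D)-\pi_{a_n}(D)\Big]\in[0,1].\tag{1}$$

Put $L(\phi,Q)=\int L(\phi,D)\,dQ(D)$ and

$$U(\phi)=\sup_D L(\phi,D)=\sup_Q L(\phi,Q),\qquad B(Q)=\inf_\phi L(\phi,Q).$$

A rule *attains minimax regret* if it minimizes $U$. It is *Bayesian optimal* under $Q$ if $L(\phi,Q)=B(Q)$. A *worst case prior* is a maximizer of $B$. For all $\phi$ and $Q$,

$$B(Q)\le L(\phi,Q)\le U(\phi).\tag{2}$$

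Beyond elementary integration, the proof uses one standard fact. *Every sequence of probability measures on a compact metric space has a subsequence that converges weakly to a probability measure*, meaning that the integrals of each continuous function converge (Billingsley, 1999, Theorem 5.1).

## 3 The Characterization

### 3.1 Symmetry and Bernoulli Equivalence

We first recall the classes of rules and priors that appear in the theorem.

For a permutation $\iota$ of $W$, let $\iota h$ be the history $h$ with each $a_k$ replaced by $\iota(a_k)$. Define $f_\iota(h)=\iota^{-1}(f(\iota h))$ and $P_c(D_\iota)=P_{\iota(c)}(D)$. Since only names have changed, $L(f_\iota,D_\iota)=L(f,D)$. A rule or a prior is *symmetric* if it is invariant under all these relabellings.

A rule is *linear* if the probability that $f(h)=c$ is affine in each payoff $x_k$ of $h$, for every $c$. A linear rule is *Bernoulli equivalent* if, for every $D$, each finite sequence of actions is as likely under $D$ as under $D_0(D)$.

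Following Schlag, we write $\Delta_p\mathcal F$ for the symmetric rules, $\Delta_p^B\mathcal F$ for the symmetric Bernoulli equivalent rules, and $\Delta_p\mathcal D_0$ for the symmetric priors on $\mathcal D_0$.

### 3.2 The Filter

Draw a uniform permutation $\sigma$ of $W$ and uniform thresholds $z_1,z_2,\dots$ in $(0,1)$, independently of each other and of everything else. Let $h^z$ be $h$ with each $x_k$ replaced by $1_{\{x_k\ge z_k\}}$.

Given a rule $\phi$, draw $f$ from $\phi$ and let $\tilde\phi$ be the distribution of

$$\tilde f(h)=\sigma\big(f(\sigma^{-1}h^z)\big).$$

Given a prior $Q$, draw $D$ from $Q$ and let $\tilde Q$ be the distribution of $D_0(D_\sigma)$.

**Lemma 1** *For every rule $\phi$ and every prior $Q$ we have $\tilde\phi\in\Delta_p^B\mathcal F$, $\tilde Q\in\Delta_p\mathcal D_0$ and*

$$L(\tilde\phi,Q)=L(\phi,\tilde Q).\tag{3}$$

**Proof.** A further relabelling composes $\sigma$ with a fixed permutation and leaves it uniform. Hence $\tilde\phi$ and $\tilde Q$ are symmetric. For fixed $h$ the rounded payoffs are independent with means $x_k$, so $\tilde\phi$ is linear.

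Now condition on $f$, $\sigma$ and $D$. Whenever $f$ asks for $c$, the action $\sigma(c)$ is played. Whatever has happened before, $f$ is then shown 1 with probability $\pi_{\sigma(c)}(D)$ and 0 otherwise. So $f$ faces exactly the Bernoulli problem $p=D_0(D_\sigma)$. The distribution of the actions therefore depends on $D$ only through its means, which gives Bernoulli equivalence. Moreover, the loss $\max_d\pi_d(D)-\pi_{\sigma(c)}(D)$ of the action played equals the loss $\max_dp_d-p_c$ of the action asked for. Summing as in (1) and averaging over $f$, $\sigma$ and $D$ yields (3). ■

### 3.3 The Result

**Proposition 2 (Schlag, 2003, Proposition 1)**

*(i) Some rule in $\Delta_p^B\mathcal F$ attains minimax regret, and some prior in $\Delta_p\mathcal D_0$ is a worst case prior. Minimax regret is strictly positive.*

*(ii) Let $\phi^*\in\Delta_p^B\mathcal F$ and $Q^*\in\Delta_p\mathcal D_0$. Then $\phi^*$ attains minimax regret and $Q^*$ is a worst case prior if and only if*

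$$L(\phi^*,Q)\le L(\phi^*,Q^*)\le L(\phi,Q^*)\tag{4}$$

*for all $\phi\in\Delta_p\mathcal F$ and $Q\in\Delta_p\mathcal D_0$.*

*(iii) Let $\phi^*\in\Delta\mathcal F$ and $Q^*\in\Delta\mathcal D$. Then $\phi^*$ attains minimax regret and $Q^*$ is a worst case prior if and only if (4) holds for all $\phi\in\Delta\mathcal F$ and $Q\in\Delta\mathcal D$. Thus each minimax regret rule is Bayesian optimal under each worst case prior.*

**Proof.** *Step 1: choosing a prior and a rule.* Let $H$ be the countable set of histories with payoffs in $\{0,1\}$. The product $T=W^H$ is a compact metrizable space. Regard each $t\in T$ as a deterministic rule that rounds payoffs down. In Bernoulli problems only the restriction of $f$ to $H$ matters, so there every rule acts like an element of $\Delta T$.

The $n$th expectation in (1) depends on finitely many coordinates of $t$, and for fixed $t$ it is $\max_cp_c$ minus a polynomial in $p$. As the series converges uniformly, $L$ is continuous on $T\times\mathcal D_0$.

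Define

$$v=\sup_{Q\in\Delta\mathcal D_0}B(Q),\qquad \Phi(\phi)=\int_{[0,1]^W}\big(L(\phi,p)-v\big)_+^2\,dp\quad(\phi\in\Delta T),$$

where $u_+=\max\{u,0\}$. Take weakly convergent sequences $Q_n\to Q^\circ$ in $\Delta\mathcal D_0$ and $\phi_n\to\phi^\circ$ in $\Delta T$ with $B(Q_n)\to v$ and $\Phi(\phi_n)\to\inf\Phi$. For each $t$ we have $L(t,Q^\circ)=\lim L(t,Q_n)\ge v$, so $B(Q^\circ)=v$. For each $p$ we have $L(\phi_n,p)\to L(\phi^\circ,p)$, so $\phi^\circ$ minimizes $\Phi$ by bounded convergence.

*Step 2: the excess $g(p)=(L(\phi^\circ,p)-v)_+$ vanishes.* Fix $t\in T$ and put $e(p)=L(t,p)-L(\phi^\circ,p)$. Playing $t$ with probability $s\in(0,1)$ and $\phi^\circ$ otherwise cannot lower $\Phi$, so

$$\int g^2\,dp\le\int\big(L(\phi^\circ,p)-v+se\big)_+^2\,dp\le\int(g+se)^2\,dp.$$

Expand the square, divide by $s$ and let $s\to0$. This gives $\int ge\,dp\ge0$, that is,

$$\int L(t,p)\,g\,dp\ \ge\ \int L(\phi^\circ,p)\,g\,dp\ =\ v\int g\,dp+\int g^2\,dp.$$

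This holds for every $t$. If $\int g\,dp>0$, then the Bernoulli prior $Q$ with density proportional to $g$ has $B(Q)\ge v+\int g^2dp\big/\int g\,dp>v$, contradicting the definition of $v$. Since $g$ is continuous and nonnegative, $g=0$. So $L(\phi^\circ,p)\le v$ for all $p\in\mathcal D_0$.

*Step 3: the three statements.* By (3), all rules $\phi$ and all priors $Q$ satisfy

$$L(\tilde\phi^\circ,Q)=L(\phi^\circ,\tilde Q)\ \le\ v\ \le\ L(\tilde\phi,Q^\circ)=L(\phi,\tilde Q^\circ).$$

Together with (2) this shows that $\min U=v=\max B$, attained at $\tilde\phi^\circ\in\Delta_p^B\mathcal F$ and $\tilde Q^\circ\in\Delta_p\mathcal D_0$. If one uniformly drawn action always pays 1 and the others always pay 0, then the first round alone contributes $(1-\delta)(1-1/|W|)$ to the regret of any rule. Hence

$$v\ge(1-\delta)(1-1/|W|)>0,\tag{5}$$

and (i) is proven.

The unrestricted inequalities (4) say that $U(\phi^*)=L(\phi^*,Q^*)=B(Q^*)$. In view of (2) and $B\le v\le U$, this is equivalent to $U(\phi^*)=v=B(Q^*)$. This proves (iii).

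Finally let $\phi^*$ and $Q^*$ be as in (ii). The regret of $\phi^*$ is unchanged when $D$ is replaced by $D_\iota$ or by $D_0(D)$, so $L(\phi^*,Q)=L(\phi^*,\tilde Q)$. Also $\tilde Q^*=Q^*$, so $L(\phi,Q^*)=L(\tilde\phi,Q^*)$ by (3). Thus (4) holds for $(\phi,Q)$ as soon as it holds for $(\tilde\phi,\tilde Q)\in\Delta_p\mathcal F\times\Delta_p\mathcal D_0$, and (ii) follows from (iii). ■

## 4 Two-Armed Bandits

Let $W=\{a,b\}$ and $\varepsilon=1-\delta$. Schlag (2003, Proposition 9) selects the following extension $\rho$ of a rule of Robbins (1956). There are four states $a1,a2,b1,b2$, and play starts in $a1$ or $b1$ with equal probability. In states $c1$ and $c2$ action $c$ is chosen, and a payoff $x$ counts as a success with probability $x$. A success leads to $c2$. A failure leads from $c2$ to $c1$, and from $c1$ to state 1 of the other action.

The rule $\rho$ is the filtered version of the automaton started in $a1$. So $\rho\in\Delta_p^B\mathcal F$, and we need only evaluate it on $\mathcal D_0$. Its regret at $(1,0)$ and at $(0,1)$ is $\varepsilon/2$.

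### 4.1 A Necessary and Sufficient Condition

**Lemma 3** *The rule $\rho$ attains minimax regret if and only if $U(\rho)\le\varepsilon/2$.*

**Proof.** Sufficiency follows from (5). Conversely, let $\rho$ attain minimax regret. By Proposition 2 it is Bayesian optimal under some $Q\in\Delta_p\mathcal D_0$ with $U(\rho)=L(\rho,Q)$.

Let $\gamma(p)$ be the regret when starting in $a1$ minus the regret when starting in $a2$. Starting in $a2$ inserts a nonempty run of $a$ before play continues from $a1$. If $p_a<1$, this strictly lowers the discounted share of rounds spent on $b$. Hence $\gamma(p)\ne0$ whenever $p_a<1$ and $p_a\ne p_b$.

For $m,n\ge0$ consider two histories. Both begin with $m$ repetitions of "$a$ fails, $b$ fails", followed by $n+1$ successes of $a$. The first continues with a success and a failure, and ends in $a1$. The second continues with a failure and a success, and ends in $a2$. They have the same length and the same probability $\frac12p_a^{n+2}(1-p_a)r^m$, where $r=(1-p_a)(1-p_b)$.

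Jumping to $a2$ after the first history and jumping to $a1$ after the second are therefore two deviations with opposite effects on expected regret. Neither is profitable, so

$$\int p_a^nr^m\,d\nu=0\quad\text{for all }m,n\ge0,\qquad\text{where }d\nu=p_a^2(1-p_a)\gamma(p)\,dQ.$$

Polynomials are uniformly dense in the continuous functions on $[0,1]^2$, so the image of $\nu$ under $p\mapsto(p_a,r)$ is zero. This map has a continuous inverse when restricted to $\{p_a<1\}$, the set that carries $\nu$. Hence $\nu=0$.

Thus $Q$-almost surely $p_a=p_b$ or $p_a\in\{0,1\}$, and by symmetry the same holds with $a$ and $b$ exchanged. So $Q$ is concentrated on the diagonal and the points $(1,0)$ and $(0,1)$, which gives $L(\rho,Q)\le\varepsilon/2$. ■

### 4.2 The Cutoff

The polynomial $R(\delta)=\delta^4-2\delta^3+5\delta^2+4\delta-4$ increases from $-4$ to $4$ on $[0,1]$. Let $\delta_1\approx0.6117$ be its root in this interval.

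**Proposition 4** *The rule $\rho$ attains minimax regret if and only if $\delta\le\delta_1$. In this case minimax regret equals $(1-\delta)/2$, and the uniform prior on $\{(1,0),(0,1)\}$ is a worst case prior.*

**Proof.** Let action $c$ fail with probability $x$. Let $G_i=E\delta^N$, where $N$ is the number of rounds played from state $ci$ before the action changes. Then

$$G_1=\delta\big(x+(1-x)G_2\big),\qquad G_2=\delta\big(xG_1+(1-x)G_2\big).$$

Solving gives $G_1=G(x):=A(x)/(\varepsilon+A(x))$ with $A(x)=\delta x(\varepsilon+\delta x)$.

Let $x\le y$ be the failure probabilities of the two actions. Starting in state 1 of the worse action, the discounted share $w$ of rounds spent on it satisfies $w=1-G(y)+G(y)G(x)w$. Starting in state 1 of the better action, this share is $G(x)w$. Hence

$$L(\rho,p)=\frac{(y-x)(1+G(x))\,w}{2}=\frac{(y-x)(\varepsilon+2A(x))}{2(\varepsilon+A(x)+A(y))}.\tag{6}$$

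By Lemma 3 we must decide when

$$F(x,y):=\varepsilon\big(\varepsilon+A(x)+A(y)\big)-(y-x)\big(\varepsilon+2A(x)\big)$$

is nonnegative for all $0\le x\le y\le1$. We have $\partial F/\partial y\le\varepsilon(A'(1)-1)=-\varepsilon(1-\delta-\delta^2)$. Also $F(x,1)=x\,q(x)$, where

$$q(x)=2\delta^2x^2-\delta(\delta^2+3\delta-2)x+\varepsilon(1-\delta-\delta^2)$$

has discriminant $\delta^2R(\delta)$.

If $\delta\le\delta_1$ then $q\ge0$ everywhere. So $\partial F/\partial y\le-q(0)\le0$ and $F(x,y)\ge F(x,1)\ge0$. The value and the worst case prior then follow from the proof of (5).

If $\delta>\delta_1$ then $q$ is negative at its vertex $x=(\delta^2+3\delta-2)/(4\delta)$, which lies in $(0,1)$ because $0.6<\delta<1$. At this point $F(x,1)<0$. ■

**Remark 5** *Schlag (2003, Proposition 9) states the cutoff $(\sqrt5-1)/2\approx0.618$, which corresponds to the first order condition $q(0)\ge0$. Formula (6) agrees with his expression for regret. At his cutoff, however, it gives about $0.1913$ at $p=(0.9,0)$, while $\varepsilon/2\approx0.1910$. So the stated cutoff is slightly too large.*

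## 5 Conclusion

The characterization of minimax regret needs very little from the bandit model. Discounting makes regret continuous, the filter can be moved from one player to the other, and a least squares rule leaves no excess regret. The number of actions plays no role. The same proof works if the weights $(1-\delta)\delta^{n-1}$ are replaced by any nonnegative weights that sum to one and give positive weight to the first round, so it also covers finite horizons.

For two actions we have settled when $\rho$ attains minimax regret. We have not decided whether some other rule keeps minimax regret at $(1-\delta)/2$ for $\delta_1<\delta\le(\sqrt5-1)/2$.
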